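# Uniqueness and computation of Clifford factorizations into independent subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a quantum state of $n$ qudits of fixed prime dimension, we ask for a linear change of phase-space coordinates, that is, a Clifford unitary, which turns it into a tensor product of irreducible states. We show that for every state, pure or mixed, these components are unique up to order and Clifford equivalence. For pure states we prove a stable version with a constant independent of $n$: two nearly independent splittings have a common refinement unless the state is nearly an eigenvector of a nontrivial Pauli operator. From this we derive a quantum algorithm which, given copies of an arbitrary pure state, finds an $\varepsilon$-approximate factorization at least as fine as the true one, in time polynomial in $n$ and $1/\varepsilon$. The number and the sizes of the components are unknown and unrestricted. The output is exact if the non-stabilizer components are $\varepsilon$-far from reducible states and from stabilizer states. Under a corresponding separation condition, Independent Subspace Analysis over a fixed prime field takes polynomial time with coherent samples, although it can require exponentially many classical samples.

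*Keywords:* statistical independence, independent subspace analysis, Clifford group, unique factorization, quantum state learning

*2020 MSC:* 62E10, 62H25, 81P68

## 1. Introduction

Suppose that an invertible matrix turns a random vector into a tuple of independent blocks, none of which can be split any further. Finding these blocks is the task of Independent Subspace Analysis (ISA) [4], which extends Independent Component Analysis [5]. Gutch and Theis [12] showed that for a real random vector with finite covariance the blocks are unique, apart from a Gaussian part. They closed by asking for algorithms that, like their theorem, need to know neither the number nor the sizes of the blocks. The model with one-dimensional blocks has also been studied over finite fields [11].

Both questions have a natural form for quantum data. The Pauli observables of $n$ qudits of prime dimension $p$ are indexed by $\mathbb F_p^{2n}$, and the unitaries that mix them linearly are the Clifford unitaries. Call two states *equivalent* if such a unitary maps one to the other. Call a state *irreducible* if it is not equivalent to a tensor product of states on fewer qudits. A Clifford circuit applied to a product state will in general entangle all the qudits. Does the result still determine the original components? And can one undo the mixing, even when the components are far too large to be learned?

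Our first result answers the first question. The role of the Gaussians is played by the stabilizer states, that is, the states equivalent to $|0\cdots0\rangle$.

**Theorem 1.1.** *Every pure or mixed state of $n$ qudits of prime dimension is equivalent to a tensor product of irreducible states, and these are unique up to order and equivalence. If the state is pure and none of its components is a stabilizer state, then the subsystems carrying the components are unique as well.*

A splitting into two subsystems is described by a projection $P$ of $\mathbb F_p^{2n}$, called a *cut*. Two cuts have a common refinement exactly if they commute. For a pure state $\psi$, let $\delta_\psi(P)$ be the Euclidean distance from $\psi$ to the pure states that are products across $P$. Let $1-\eta(\psi)$ be the largest squared modulus of the expectation of a non-identity Pauli operator.

**Theorem 1.2.** *If $\psi$ is pure and the cuts $P$ and $Q$ do not commute, then*
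$$\eta(\psi)\le\kappa\,\big(\delta_\psi(P)+\delta_\psi(Q)\big),\qquad \kappa:=p^2\,2^{p^2+1}.$$

This is a stable theorem of Darmois–Skitovich type whose constant does not depend on $n$. It leads to our main result. The *fidelity* of two pure states is $|\langle\varphi|\psi\rangle|^2$.

**Theorem 1.3.** *Fix a prime $p$. There is a quantum algorithm which receives $\varepsilon\in(0,1)$ and copies of an arbitrary pure state $\psi$ of $n$ qudits, runs in time polynomial in $n$ and $1/\varepsilon$, and outputs a Clifford circuit $C$ and a partition of the qudits into blocks. If $\psi_1,\dots,\psi_M$ are the irreducible components of $\psi$, then with probability at least $1-\varepsilon$:*

*(i) $C\psi$ has fidelity at least $1-\varepsilon$ with a product $\bigotimes_j\varphi_j$ of pure states on the blocks.*

*(ii) The blocks can be sorted into $M$ groups such that the product of the $\varphi_j$ in the $i$-th group has fidelity at least $1-\varepsilon$ with a state equivalent to $\psi_i$.*

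*(iii) If every non-stabilizer $\psi_i$ has fidelity less than $1-\varepsilon$ with all reducible pure states and all stabilizer states, then $C\psi$ is exactly a product of irreducible states on the blocks.*

The closest earlier algorithm, due to Bouland, Giurgica-Tiron and Wright [2], solves the *hidden cut problem*, in which the unknown mixing only permutes the qubits. Another line of work [9, 14, 17, 19] allows Clifford mixing, but splits off only the stabilizer part. Theorem 1.3 allows arbitrary Clifford mixing together with arbitrary components.

Section 2 fixes the model and collects some elementary facts. Theorems 1.1 and 1.2 are proved in Section 3. Section 4 proves Theorem 1.3 and applies it to state learning and to ISA over finite fields, with one technical lemma deferred to the appendix. Section 5 compares the results with the literature and lists open questions.

## 2. Definition of Independent Subsystem Analysis

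### 2.1. Notation

Throughout, $p$ is a prime, $\mathbb F=\mathbb F_p$ and $\zeta=e^{2\pi i/p}$. Implied constants may depend on $p$. The Hilbert space of $n$ qudits has the basis $|x\rangle$, $x\in\mathbb F^n$. A state is a density matrix, and pure states are written as unit vectors.

For $v=(a,b)\in V:=\mathbb F^n\times\mathbb F^n$, the Pauli operator $W(v)$ is given by $W(v)|x\rangle=\zeta^{b\cdot x}|x+a\rangle$. With $v'=(a',b')$ we have
$$W(v)W(v')=\zeta^{b\cdot a'}W(v+v')=\zeta^{[v,v']}W(v')W(v),\qquad [v,v']:=b\cdot a'-b'\cdot a. \tag{1}$$
Orthogonal complements in $V$, and adjoints $A^*$ of linear maps of $V$, refer to this symplectic form.

A unitary $U$ is *Clifford* if there is a linear map $g$ such that $UW(v)U^\dagger$ is a multiple of $W(gv)$ for all $v$. We call $g$ the *matrix* of $U$. It is symplectic, so $g^*=g^{-1}$, and it determines $U$ up to a Pauli operator and a phase. Every symplectic matrix occurs, and a circuit for it can be computed in polynomial time [1, 15].

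### 2.2. Irreducibility

**Definition 2.1.** *A* cut *is a linear map $P$ of $V$ with $P^2=P=P^*$. It is* independent *for a state $\rho$ if*
$$\operatorname{tr}\rho W(u)W(v)=\operatorname{tr}\rho W(u)\cdot\operatorname{tr}\rho W(v) \tag{2}$$
*for all $u\in PV$ and $v\in(1-P)V$. A state on $n\ge1$ qudits is* irreducible *if $0$ and $1$ are its only independent cuts.*

The spaces $PV$ and $(1-P)V$ are nondegenerate and orthogonal. Hence some Clifford unitary carries $PV$ to the first $\frac12\operatorname{rank}P$ qudits and $(1-P)V$ to the others. After this change of coordinates, (2) says that the state is a tensor product, so the definition agrees with the one in the introduction. Two such changes of coordinates differ by a tensor product of Clifford unitaries. We may therefore speak of product states and Schmidt coefficients across $P$. The largest Schmidt coefficient of a pure state $\psi$ across $P$ is $1-\delta_\psi(P)^2/2$.

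**Remark 2.1.** By splitting repeatedly, every state is seen to be equivalent to a product $\rho_1\otimes\dots\otimes\rho_M$ of irreducible states. Such a factorization is the same as an orthogonal decomposition $V=V_1\oplus\dots\oplus V_M$ whose projections are minimal nonzero independent cuts. The component $\rho_i$ is the restriction of $\rho$ to the algebra spanned by the $W(v)$ with $v\in V_i$. We call the $V_i$ the *subsystems* of the factorization.

### 2.3. The characteristic function

**Definition 2.2.** *The* characteristic function *of $\rho$ is $\chi(v):=\operatorname{tr}\rho W(v)$. We put*
$$K(\rho):=\{v:|\chi(v)|=1\},\qquad L(\rho):=\operatorname{span}\{v:\chi(v)\ne0\}.$$

The function $\chi$ determines $\rho$, and $\eta(\psi)=1-\max_{v\neq0}|\chi(v)|^2$. For an independent cut $P$, equations (1) and (2) give
$$|\chi(v)|=|\chi(Pv)|\,|\chi((1-P)v)|. \tag{3}$$

Let $r$ be a multiple of $p$. By (1), $v\mapsto W(v)^{\otimes r}$ is a representation of the abelian group $V$. So there are mutually orthogonal projections $\Pi_x$, $x\in V$, with
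$$W(v)^{\otimes r}=\sum_{x}\zeta^{[v,x]}\Pi_x .$$
For $W(u)=W(u_1)\otimes\dots\otimes W(u_r)$ and $s=u_1+\dots+u_r$, equation (1) also gives
$$W(u)\Pi_x=\Pi_{x+s}W(u). \tag{4}$$

Measuring $(\Pi_x)$ on $\psi^{\otimes r}$ yields a random $x$ with $E\zeta^{[v,x]}=\chi(v)^r$. For $p=r=2$ this is Bell sampling [19]. As in [10, 14], we use it to detect Pauli symmetries. A *difference sample* is $d=x-x'$, where $x,x'$ are independent outcomes with $r=p$. For $v\in V$ and every subspace $T\subset V$,
$$E\zeta^{[v,d]}=|\chi(v)|^{2p},\qquad \Pr(d\in T)=\frac1{|T^\perp|}\sum_{v\in T^\perp}|\chi(v)|^{2p}. \tag{5}$$
Taking real parts in the first identity shows
$$\tfrac12\big(1-|\chi(v)|^2\big)\le\Pr\big([v,d]\ne0\big)\le O\big(1-|\chi(v)|^2\big). \tag{6}$$

### 2.4. Cyclic shifts

The Pauli operators of $t$ copies of the system are indexed by $V\otimes\mathbb F^t$. Let $t\in\{p,p^2\}$, let $\sigma$ be the cyclic shift of $\mathbb F^t$, and put $\nu:=\sigma-1$. In characteristic $p$,
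$$\nu^t=0,\qquad \nu^{t-1}=1+\sigma+\dots+\sigma^{t-1}=J,$$
where $J$ is the all-ones matrix. We abbreviate $A\otimes\nu^k$ by $A\nu^k$, and treat $\nu$ as a central variable.

For a cut $P$, let $R_P$ be the unitary that cyclically permutes the $t$ copies of the subsystem $PV$ and leaves the complementary subsystems in place. It is Clifford with matrix
$$P\sigma+(1-P)=1+P\nu .$$
It commutes with every $W(v)^{\otimes t}$, and it fixes $\varphi^{\otimes t}$ whenever the pure state $\varphi$ is a product across $P$. Symmetries of this kind also underlie [2, 13].

## 3. Uniqueness of the factorization

As in [12], we first remove the part of the state that causes non-uniqueness and then compare two factorizations of the rest.

### 3.1. The stabilizer subspace

**Lemma 3.1.** *If a Clifford unitary maps the subspace $|0^k\rangle\otimes(\mathbb C^p)^{\otimes(n-k)}$ onto itself, then its restriction is a Clifford unitary of $n-k$ qudits.*

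*Proof.* Conjugation by the unitary permutes, up to phases, the Pauli operators that preserve this subspace. Their restrictions are exactly the Pauli operators of the last $n-k$ qudits. □

A vector $v$ lies in $K(\rho)$ exactly if the support of $\rho$ lies in an eigenspace of $W(v)$. Hence $K(\rho)$ is an isotropic subspace. If $0\ne v\in K(\rho)$, a Clifford unitary taking $v$ to $(0,e_1)$ leaves the first qudit in a basis state. So an irreducible state with $K\neq0$ is a one-qudit stabilizer state.

By (3), $K(\rho)$ is the direct sum of the spaces $K(\rho_i)$. Every factorization therefore has exactly $k=\dim K(\rho)$ stabilizer components. Write two factorizations as $|0^k\rangle\langle0^k|\otimes\rho'$ and $|0^k\rangle\langle0^k|\otimes\rho''$. A Clifford unitary between them preserves the joint eigenspace of $W(K)$ that contains the support. By Lemma 3.1, $\rho'$ and $\rho''$ are equivalent. In proving Theorem 1.1 we may thus make the following assumption.

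**Assumption A1.** *The state $\rho$ satisfies $K(\rho)=0$.*

### 3.2. Uniqueness of the non-stabilizer decomposition

**Lemma 3.2.** *Assume (A1). Any two independent cuts $P$ and $Q$ preserve $L(\rho)$ and commute on it.*

*Proof.* By (3), both cuts preserve the support of $\chi$. Suppose that some $v$ in this support has $PQv\neq QPv$, and choose one with $|\chi(v)|$ maximal.

If $Pv\notin\{0,v\}$, then both factors in (3) are less than $1$, and so both exceed $|\chi(v)|$. By maximality, $PQ-QP$ annihilates $Pv$ and $(1-P)v$, hence also $v$. This is impossible, so $Pv\in\{0,v\}$. Likewise $Qv\in\{0,v\}$. But then $PQv=QPv$, a contradiction. □

For mixed states $L(\rho)$ may be degenerate, so we need to extend splittings from $L(\rho)$ to $V$.

**Lemma 3.3.** *Let $L(\rho)=T\oplus T'$ with $[T,T']=0$, and let (2) hold for $u\in T$ and $v\in T'$. Then there is an independent cut $P$ with $T\subset PV$, $T'\subset\ker P$ and $\operatorname{rank}P=\dim T+\dim(T\cap T^\perp)$.*

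*Proof.* Write $T=H\oplus N$ and $T'=H'\oplus N'$, where $N,N'$ are the radicals and $H,H'$ are nondegenerate. Take bases of $N$ and $N'$, and extend their union to a symplectic basis of $(H\oplus H')^\perp$. Let $PV$ be spanned by $H$, the basis of $N$ and its symplectic partners. This gives the inclusions and the rank.

Let $u\in PV$ and $v\in\ker P$. If $u\in T$ and $v\in T'$, then (2) holds by hypothesis. Otherwise $u+v$ lies outside $L(\rho)$, and so does one of $u,v$. Both sides of (2) then vanish. □

*Proof of Theorem 1.1.* Assume (A1). Take two factorizations with subsystems $V_i$ and $V_j'$, projections $P_i$ and $Q_j$, and components $\rho_i$ and $\rho_j'$. Put $L_i:=P_iL(\rho)=L(\rho_i)$ and $L_j':=Q_jL(\rho)=L(\rho_j')$.

By Lemma 3.2, $L_i=Q_jL_i\oplus(1-Q_j)L_i$. Lemma 3.3, applied to the irreducible state $\rho_i$, shows that one of these summands is zero. So each nonzero $L_i$ lies in some $L_j'$. By symmetry, the nonzero $L_i$ are exactly the nonzero $L_j'$.

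Suppose $L_i=L_j'\ne0$. Lemma 3.3 with $T'=0$ and irreducibility give
$$\dim V_i=\dim L_i+\dim(L_i\cap L_i^\perp)=\dim V_j'.$$
By Witt's theorem, the identity of $L_i$ extends to a symplectic isomorphism $h:V_i\to V_j'$. It is implemented by a Clifford isomorphism $W(v)\mapsto c(v)W(hv)$ between the algebras of the two subsystems.

Since $h$ is the identity on $L_i$, equation (1) shows that $c$ restricts to a character of $L_i$. After composing with conjugation by a Pauli operator, we may assume $c=1$ on $L_i$. The isomorphism now carries $\rho_i$ to $\rho_j'$, because both characteristic functions equal $\chi$ on $L_i$ and vanish elsewhere.

Components with $L_i=0$ are maximally mixed, hence single qudits. Their number is the same in both factorizations, as the total number of qudits is the same.

Finally, let $\rho$ be pure. For $v\in L(\rho)^\perp$, the operator $W(v)$ commutes with $\rho$, so $v\in K(\rho)=0$. Thus $L(\rho)=V$ and $V_i=L_i$, which shows that the subsystems coincide. □

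**Corollary 3.1.** *If $\rho\otimes\omega$ and $\rho'\otimes\omega$ are equivalent for some state $\omega$, or if $\rho^{\otimes k}$ and $\rho'^{\otimes k}$ are equivalent for some $k\ge1$, then $\rho$ and $\rho'$ are equivalent.*

*Proof.* Compare the multiplicities of the irreducible components. □

### 3.3. Approximately independent cuts

Lemma 3.2 compares individual values of $\chi$. These are typically exponentially small, so its proof does not survive perturbation. Instead, we combine the cyclic shifts of two cuts into a simple gate whose entangling effect can be computed exactly.

In this subsection $t=p^2$ and $\Psi=\psi^{\otimes t}$, and we put $\Delta(U):=\|U\Psi-\Psi\|$. Note that $\Delta(UU')\le\Delta(U)+\Delta(U')$ and $\Delta(U^{-1})=\Delta(U)$.

**Lemma 3.4.** *If a Clifford unitary $U$ of $t$ copies has matrix $1+B\otimes J$ with $B\ne0$, then $\Delta(U)\ge\eta(\psi)/2$.*

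We first derive the theorem from this lemma.

*Proof of Theorem 1.2.* Let $\varphi$ be a product state across $P$ that is closest to $\psi$. Since $R_P$ fixes $\varphi^{\otimes t}$,
$$\Delta(R_P)\le2\|\psi^{\otimes t}-\varphi^{\otimes t}\|\le2t\,\delta_\psi(P),$$
and likewise for $Q$. Define
$$U_1:=R_Q,\qquad U_{k+1}:=R_PU_kR_P^{-1}U_k^{-1}.$$
From $\Delta(U_{k+1})\le2\Delta(R_P)+2\Delta(U_k)$ we get
$$\Delta(U_{t-1})\le2^{t-1}\big(\Delta(R_P)+\Delta(R_Q)\big)\le t\,2^t\big(\delta_\psi(P)+\delta_\psi(Q)\big). \tag{7}$$

Write $\operatorname{ad}(A):=PA-AP$. The identity $ghg^{-1}h^{-1}=1+(gh-hg)g^{-1}h^{-1}$ shows by induction that the matrix of $U_k$ is
$$1+\operatorname{ad}^{k-1}(Q)\,\nu^k \pmod{\nu^{k+1}}.$$
So $U_{t-1}$ has matrix exactly $1+B\otimes J$, with $B=\operatorname{ad}^{t-2}(Q)$.

As $P^2=P$, we have $\operatorname{ad}^3=\operatorname{ad}$. Hence $\operatorname{ad}^j(Q)=PQ-QP\neq0$ for all odd $j$, and therefore $B\ne0$. Lemma 3.4 and (7) give the claim. □

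*Proof of Lemma 3.4.* Write $\eta=\eta(\psi)$. Since $J^2=0$ and $1+B\otimes J$ is symplectic, $B^*=-B$.

Divide the copies into the first $p$ and the remaining $t-p$, and split $J=J_{11}+J_{12}+J_{21}+J_{22}$ accordingly. Both group sizes are multiples of $p$, so any product of two of these four matrices vanishes. Hence
$$1+B\otimes J=(1+B\otimes J_{11})\,(1+B\otimes J_{22})\,\big(1+B\otimes(J_{12}+J_{21})\big). \tag{8}$$
The first two factors are symplectic, and each acts within one group.

Let $\Pi_x$ and $\Pi_y'$ be the projections of Section 2.3 for the two groups. As $[Bx,y]=[By,x]$, we may define
$$D:=\sum_{x,y}\zeta^{[Bx,y]}\,\Pi_x\otimes\Pi_y'=\sum_x\Pi_x\otimes W(Bx)^{\otimes(t-p)}=\sum_yW(By)^{\otimes p}\otimes\Pi_y' .$$
By (4), $D$ conjugates $W(u)\otimes1$ to $W(u)\otimes W(Bs)^{\otimes(t-p)}$, where $s$ is the sum of the entries of $u$. The same holds with the groups exchanged. So $D$ is Clifford, and its matrix is the third factor in (8).

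It follows that $U=(U'\otimes U'')D$, where $U'$ and $U''$ act on the two groups. Thus $D\Psi$ is within $\Delta(U)$ of a product state across the groups. Let $\pi$ be its purity across the groups, that is, the sum of the fourth powers of its Schmidt coefficients. The largest coefficient is at least $1-\Delta(U)^2/2$, so
$$\pi\ge1-2\Delta(U)^2. \tag{9}$$

On the other hand, the vectors $\Pi_x\psi^{\otimes p}$ are mutually orthogonal, and so are the vectors $\Pi'_y\psi^{\otimes(t-p)}$. Let $x,x'$ and $y,y'$ be independent outcomes of the two measurements. The first expression for $D$ gives
$$\pi=E\,\zeta^{[B(x-x'),\,y-y']}=E\,|\chi(Bd)|^{2(t-p)}\le1-\eta\Pr(Bd\ne0),$$
where $d=x-x'$ is a difference sample.

Choose $w\ne0$ in the range of $B^*$. Then $Bd=0$ implies $[w,d]=0$, so (6) gives $\Pr(Bd\ne0)\ge\eta/2$. Hence $\pi\le1-\eta^2/2$, and comparison with (9) finishes the proof. □

**Remark 3.1.** The linear rate in Theorem 1.2 cannot be improved in general. Take the two-qubit state $\psi=(\cos\theta|0\rangle+\sin\theta|1\rangle)^{\otimes2}$ with $\theta$ small. Let $P$ be the cut between the qubits, and let $Q$ be its image under the controlled-$Z$ gate. These cuts do not commute, while $\delta_\psi(P)=0$, $\delta_\psi(Q)\le2\sin^2\theta$ and $\eta(\psi)=\sin^22\theta$.

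## 4. Computation of the factorization

The algorithm searches for symmetries of $\Psi:=\psi^{\otimes p}$ within a group that contains all the shifts $R_P$, now with $t=p$. This group also contains many elements that have nothing to do with cuts. Theorem 1.2 shows that they are not symmetries, even approximately, once $\psi$ has no approximate stabilizers.

### 4.1. States without approximate stabilizers

**Assumption A2.** *The state $\psi$ is pure, and we are given $\tau>0$ with $2\kappa\tau<\eta(\psi)$.*

Call a Clifford unitary of $p$ copies *admissible* if its matrix has the form
$$1+A\nu+A_2\nu^2+\dots+A_{p-1}\nu^{p-1},$$
and call $A$ its *leading term*. For example, $R_P$ is admissible with leading term $P$.

**Lemma 4.1.** *Assume (A2), and let $U$ be admissible with $\|U\Psi-\Psi\|\le\tau$. Then its leading term is diagonalizable over $\mathbb F$, and each of its eigenprojections is a cut $Q$ with $\delta_\psi(Q)\le\tau$.*

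*Proof.* Write the matrix of $U$ as $g=\sum_{k=0}^{p-1}g_k\sigma^k$. Substituting $\sigma=1+\nu$ gives $\sum_kg_k=1$ and $A=\sum_kk\,g_k$.

Let $E_j$ be the cut of $V\otimes\mathbb F^p$ that selects copy $j$, and put $F:=gE_0g^*$. We have $\delta_\Psi(E_j)=0$. Since $U\Psi$ is a product across $F$, we also have $\delta_\Psi(F)\le\tau$. As $\eta(\Psi)=\eta(\psi)$, Theorem 1.2 applied to $\Psi$ shows that $F$ commutes with every $E_j$.

The $(k,l)$ block of $F$ is $g_kg_l^*$, so this block vanishes for $k\ne l$. Consequently
$$g_k=g_k\sum_lg_l^*=g_kg_k^* .$$
Thus the $g_k$ are mutually orthogonal cuts, and they are the eigenprojections of $A$.

Moreover, $F$ acts as $g_k$ on copy $k$. The largest Schmidt coefficient of $\Psi$ across $F$ is therefore the product of those of $\psi$ across the $g_k$. Hence $\delta_\psi(g_k)\le\delta_\Psi(F)\le\tau$. □

The search itself is carried out by the next lemma, which is proved in the appendix.

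**Lemma 4.2.** *From copies of any pure state $\psi$ one can compute, in time polynomial in $n$, $1/\tau$ and $\log(1/\gamma)$, a basis of a space $\mathcal A$ of linear maps of $V$ with the following properties. It contains every independent cut of $\psi$. With probability at least $1-\gamma$, each of its elements is the leading term of an admissible $U$ with $\|U\Psi-\Psi\|\le\tau$.*

**Theorem 4.1.** *Assume (A2) and $\tau n\log p\le1$. In time polynomial in $n$, $1/\tau$ and $\log(1/\gamma)$, and with probability at least $1-\gamma$, one can compute mutually orthogonal cuts $Q_1,\dots,Q_s$ with sum $1$ such that*

*(i) every independent cut of $\psi$ is a sum of some of the $Q_j$, and*

*(ii) $\psi$ has fidelity at least $1-3n^2\tau$ with a product of pure states on the subsystems $Q_jV$.*

*Proof.* Compute $\mathcal A$ by Lemma 4.2. By Lemma 4.1, all eigenprojections of its elements are cuts with $\delta_\psi\le\tau$. By Theorem 1.2 and (A2), any two of them commute. Let the $Q_j$ be the projections onto the joint eigenspaces of $\mathcal A$. They can be computed by linear algebra. Every independent cut is an idempotent in $\mathcal A$, which gives (i).

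For (ii), change coordinates so that the $Q_jV$ are sets of qudits. The reduced state on an eigenspace of an element of $\mathcal A$ has an eigenvalue of at least $1-\tau^2$. The binary entropy of $x$ is at most $2\sqrt x$, so the von Neumann entropy of this reduced state is at most
$$2\tau+\tau^2n\log p\le3\tau .$$

Strong subadditivity [18] bounds the entropy of an intersection of sets of qudits by the sum of their entropies. Each $Q_jV$ is an intersection of at most $n$ eigenspaces, so its entropy is at most $3n\tau$. Its reduced state therefore has an eigenvector $\varphi_j$ with eigenvalue at least $e^{-3n\tau}\ge1-3n\tau$. A union bound over the commuting projections onto the $\varphi_j$ gives (ii). □

**Remark 4.1.** For qubits, the procedure in the appendix only collects Bell samples and solves a linear system for the quadratic polynomials that vanish on them. Suppose that $\eta(\psi)\ge\varepsilon$ and that every cut which is not independent has $\delta_\psi\ge\varepsilon$. With $\tau=\varepsilon/257$, all the eigenprojections above are independent. So $O(n^2/\varepsilon^2)$ Bell samples give the exact factorization with probability at least $0.99$.

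### 4.2. Removing approximate stabilizers

To reach (A2), we measure nearly deterministic Pauli operators and discard the corresponding qudits, as in [9]. We must make sure that this does not entangle different components. That is the purpose of part (ii) below.

**Lemma 4.3.** *Let $\psi$ be a pure state on at most $n$ qudits, and let $P_1,\dots,P_M$ be independent cuts of $\psi$, with $M\le n$. Let $m\ge c_0n^7$ for a sufficiently large constant $c_0$, and put $a:=m^{-2/3}$. Let $T$ be the span of $m$ independent difference samples, and let $N:=T^\perp$. Except with probability $O(nm^{-1/3})$:*

*(i) $N$ is isotropic, and one outcome of the joint measurement of $W(N)$ on $\psi$ has probability at least $1-a$;*

*(ii) $P_iN\subset N$ for all $i$;*

*(iii) if $N=0$, then $\eta(\psi)\ge m^{-2}$.*

*Proof.* Call a subspace *heavy* if it contains a difference sample with probability at least $1-a$. Let $T_j$ be the span of all samples except $d_j$. There are at most $p^{4n^2}$ subspaces. So all $T_j$, and with them $T$, are heavy except with probability
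$$m\,p^{4n^2}(1-a)^{m-1}=O(1/m).$$

(i) Suppose that $T$ is heavy. For $v\in N$, inequality (6) gives $|\chi(v)|^2\ge1-2a$. Thus $W(v)\psi$ is within $2\sqrt a$ of $\psi$ times a phase. For $u,v\in N$, equation (1) then gives $|1-\zeta^{[u,v]}|\le8\sqrt a$. For large $c_0$ this forces $[u,v]=0$.

By Parseval's identity, the sum of the squared outcome probabilities is the mean of $|\chi|^2$ over $N$. By (5), this mean is at least $1-a$. The largest outcome probability is at least as large.

(ii) By (3) and (5), the vectors $P_id$ and $(1-P_i)d$ are independent. Their Fourier transforms are $|\chi(P_iv)|^{2p}$ and $|\chi((1-P_i)v)|^{2p}$, and both dominate $|\chi(v)|^{2p}$. So each of them lies in a given subspace with at least the probability that $d$ does.

Given that $T_j$ is heavy, the probability that both $P_id_j$ and $(1-P_i)d_j$ lie outside $T_j$ is therefore at most $a^2$. If one of them lies in $T_j$, then $P_id_j\in T$. A union bound over $i$ and $j$ costs $nma^2=nm^{-1/3}$ and yields $P_iT\subset T$ for all $i$. As $P_i^*=P_i$, it follows that $P_iN\subset N$.

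(iii) If $\eta(\psi)<m^{-2}$, fix $v\ne0$ with $1-|\chi(v)|^2<m^{-2}$. By (6), $v\in N$ except with probability $O(1/m)$. □

*Proof of Theorem 1.3.* Let $m=\lceil c_1(n/\varepsilon)^7\rceil$ for a sufficiently large constant $c_1$, and let $a=m^{-2/3}$.

*First stage.* Starting from $\psi$, repeat the following round.

1. Compute $N$ from $m$ difference samples of the current state. Stop if $N=0$.
2. Measure $W(N)$ on one copy of the current state.
3. Choose a Clifford unitary that maps the observed joint eigenspace to the subspace in which the first $\dim N$ qudits are in the state $|0\rangle$.
4. Let the new current state be the state of the remaining qudits, after applying this unitary and conditioning on these zeros. Stop if no qudits remain.

There are at most $n$ rounds. Copies of the current state are made from fresh copies of $\psi$ by postselection.

We claim that the current state is always equivalent to a product of $M$ pure states, possibly on zero qudits, the $i$-th of which arises from $\psi_i$. Apply Lemma 4.3 in each round to the cuts $P_i$ of this product. Except with total probability $O(n^2m^{-1/3}+na)\le\varepsilon/3$, its conclusions hold in every round and step 2 finds the likely outcome. Part (ii) of the lemma gives $N=\bigoplus_iP_iN$. The projection onto the observed eigenspace is thus a tensor product of projections of the same kind on the $M$ factors. Together with Lemma 3.1, this proves the claim.

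At the end we have a known Clifford unitary $C_0$, unknown Clifford unitaries $C_i$, and pure states $\psi^\circ$ and $\psi_i^\circ$ with
$$\langle0^k|C_0\psi=\sqrt f\,\psi^\circ,\qquad\langle0^{k_i}|C_i\psi_i=\sqrt{f_i}\,\psi_i^\circ .$$
Here $\psi^\circ$ is equivalent to $\bigotimes_i\psi_i^\circ$, and
$$k=\sum_ik_i,\qquad f=\prod_if_i\ge1-na\ge1-\varepsilon/2 .$$
Either no qudits remain, or $\eta(\psi^\circ)\ge m^{-2}$. Each postselection succeeds with probability at least $1/2$. A polynomial bound on the total number of attempts in both stages therefore adds at most $\varepsilon/3$ to the failure probability.

*Second stage.* If qudits remain, apply Theorem 4.1 to $\psi^\circ$ with $\tau=m^{-2}/(3\kappa)$ and $\gamma=\varepsilon/3$. Its hypotheses hold, and $3n^2\tau\le\varepsilon/2$. Let $C$ be $C_0$ followed by a Clifford unitary that turns the $Q_jV$ into sets of qudits. The output blocks are these sets and the $k$ discarded single qudits, to which we assign $\varphi_j=|0\rangle$. The running time is polynomial in $n$ and $1/\varepsilon$.

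The fidelity in (i) is at least $f\,(1-\varepsilon/2)\ge1-\varepsilon$.

For (ii), the subsystem of $\psi_i^\circ$ is a union of blocks by Theorem 4.1(i). Let the $i$-th group consist of these blocks and $k_i$ of the discarded qudits. The fidelity in (i) is the product over $i$ of the fidelity of the $i$-th group with a Clifford image of $\psi_i$. So each of these factors is at least $1-\varepsilon$.

Now assume the hypothesis of (iii). If $\psi_i$ is not a stabilizer state, then by (ii) its group consists of a single block, and this block is not a discarded qudit. Hence $k_i=0$ and $f_i=1$. If $\psi_i$ is a stabilizer state, then by (6) the line $K(\psi_i)$ lies in $N$ in the first round. Hence $k_i=1$ and again $f_i=1$. So $f=1$, and each block carries exactly one component. □

### 4.3. State learning and ISA over finite fields

**Corollary 4.1.** *Suppose that $\psi$ is a Clifford image of a product of arbitrary pure states on at most $b$ qudits each. From copies of $\psi$ one can compute, in time polynomial in $n$, $p^b$ and $1/\varepsilon$ and with probability at least $1-\varepsilon$, a description of a state of the same form whose fidelity with $\psi$ is at least $1-\varepsilon$.*

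*Proof.* Apply Theorem 1.3 with $\varepsilon/(2n)$. By Theorem 1.1 and part (ii), all blocks have at most $b$ qudits. By part (i), the reduced state of $C\psi$ on each block has an eigenvalue of at least $1-\varepsilon/(2n)$. Estimating its $p^{2b}$ or fewer Pauli expectations yields a vector on which it has weight at least $1-\varepsilon/n$. Output $C^\dagger$ applied to the product of these vectors. □

We now return to random vectors. A *coherent sample* of a random vector $X$ in $\mathbb F^n$ is a copy of
$$\psi_X:=\sum_x\sqrt{\Pr(X=x)}\,|x\rangle .$$
The fidelity of two distributions is that of these states. Reducibility of a random vector refers to invertible linear maps, as in [12]. We call a one-dimensional component *trivial* if it is constant or uniform.

**Corollary 4.2.** *Let $X$ be an invertible linear mixture of independent irreducible random vectors over $\mathbb F$. Suppose that each nontrivial one has fidelity less than $1-\varepsilon$ with all reducible and all trivial distributions. Then from coherent samples one can compute, in time polynomial in $n$ and $1/\varepsilon$ and with probability at least $1-\varepsilon$, an invertible matrix that splits $X$ exactly into independent irreducible components.*

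*Proof.* Let $S$ be a nontrivial component. Suppose that $\psi_S$ has $|\chi(a,b)|^2\ge1-\theta$ for some $(a,b)\neq0$.

If $a\ne0$, then $\chi(a,0)\ge|\chi(a,b)|$. Averaging $\psi_S$ over translations by multiples of $a$ then gives, after normalization, a distribution of fidelity $1-O(\theta)$ with an independent uniform coordinate. If $a=0$, then $b\cdot S$ takes one value with probability $1-O(\theta)$. Conditioning on it gives a distribution of fidelity $1-O(\theta)$ with a constant coordinate. In both cases the new distribution is reducible or trivial. Hence $\eta(\psi_S)\ge c\varepsilon$ for a constant $c>0$.

So for $\psi_X$, every $v\notin K(\psi_X)$ has $|\chi(v)|^2\le1-c\varepsilon$. By (6), polynomially many difference samples span $K(\psi_X)^\perp$ with high probability. The space $K(\psi_X)$ is the direct sum of the translations that preserve the law of $X$ and the linear forms that are constant on $X$. A linear change of coordinates adapted to these two spaces splits off the trivial components. We may thus assume $\eta(\psi_X)\ge c\varepsilon$.

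Apply Theorem 4.1 with an inverse polynomial $\tau$ that also satisfies $3n^2\tau\le\varepsilon$. Linear splittings of $\mathbb F^n$ correspond to the cuts that are block diagonal on $V=\mathbb F^n\times\mathbb F^n$. The vectors $\lambda\in\mathbb F^s$ for which $\sum_j\lambda_jQ_j$ is block diagonal form a unital subalgebra of $\mathbb F^s$. Compute its minimal idempotents by linear algebra.

By Theorem 4.1(i), the resulting linear decomposition refines the true one. If it split a component $S$, then by Theorem 4.1(ii), $\psi_S$ would have fidelity at least $1-\varepsilon$ with a product state across a linear splitting. Replacing the amplitudes of that state by their moduli would give a reducible distribution of at least the same fidelity. This contradicts the hypothesis. □

**Remark 4.2.** With classical samples this task can require exponentially many observations. Let $n=2k$, let $S_1,S_2$ be uniform on two independent random subsets of $\mathbb F^k$, each containing every point with probability $1/2$, and mix them by a uniformly random invertible matrix.

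For any fixed nontrivial splitting of $\mathbb F^k$ there are at least $p^k/9$ disjoint $2\times2$ grids. A grid containing exactly three points of the subset contributes $\Omega(p^{-k})$ to the total variation distance from every product distribution. A Chernoff bound and a union bound over the at most $p^{k^2}$ splittings show that the hypothesis of Corollary 4.2 holds with a constant $\varepsilon$, with probability tending to one.

However, among $o(p^{n/4})$ samples neither component repeats a value, with probability tending to one. Averaged over the subsets, the samples are then within $o(1)$ of independent uniform vectors, whatever the mixing matrix. So they do not reveal the subspaces.

## 5. Discussion and Conclusion

The uniqueness theorem of [12] rests on the principle that two incompatible independent splittings force a Gaussian component. Courtade [6] describes the laws on $\mathbb R^n$ that split along a prescribed family of subspaces, and Cuesta [7] proves a stable Darmois–Skitovich theorem for bosonic states. Theorem 1.2 is a finite quantum counterpart of this principle, for subsystems of arbitrary sizes. Here the principle also yields the algorithm: applied to $\psi^{\otimes p}$, it shows that the approximate symmetries we search for must come from approximately independent subsystems of $\psi$.

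The idea of locating tensor factors through the symmetries of several copies is that of [2], building on the product test [13]. There the candidate cuts are the $2^n$ subsets of the qubits, and they all commute. In our setting there are $p^{\Theta(n^2)}$ cuts, and in general they do not. The other tools we borrow are Bell and difference sampling [10, 14, 19], the compression of stabilizers [9], and the descent along a central series by zero-sum subsequences [16].

The learning algorithms of [9, 17] take time exponential in the number of qubits that remain after the stabilizer part has been removed. Corollary 4.1 replaces this number by the size of the largest irreducible component. In particular, every Clifford image of a product of $n$ one-qubit pure states can be learned in polynomial time, although it may have no Pauli symmetry at all. Clifford circuits that reduce entanglement are also sought by local optimization in tensor network methods [20]. Theorem 1.3 gives a global guarantee when the entanglement across a cut can be removed completely and copies of the state are available. Corollary 3.1 shows that Clifford unitaries alone admit no exact catalysis, in contrast to protocols that also use measurements [3].

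Several questions remain open. We have not optimized the polynomial in Theorem 1.3 or the constant $\kappa$, and the degree of the polynomial grows with $p$. The algorithm assumes a pure input. Since it uses polynomially many copies, it tolerates inverse polynomial perturbations, but we prove nothing about constant noise. Finally, the proof of Theorem 1.2 depends on a cyclic shift being unipotent in characteristic $p$. It therefore says nothing about ISA over the reals, and it would be interesting to know whether coherent samples give a similar advantage there.

## Appendix A.

*Proof of Lemma 4.2.* Write $\Delta(U)=\|U\Psi-\Psi\|$ with $\Psi=\psi^{\otimes p}$.

**The case $p=2$.** Here the $\Pi_x$ have rank one. For a polynomial $q:V\to\mathbb F$ of degree at most two, put $D_q:=\sum_x(-1)^{q(x)}\Pi_x$, and define $A_q$ by
$$q(x+s)-q(x)-q(s)+q(0)=[A_qs,x].$$
By (4), $D_qW(u)D_q^\dagger=\pm W(u)W(A_qs)^{\otimes2}$ with $s=u_1+u_2$. So $D_q$ is admissible with leading term $A_q$, which depends linearly on $q$.

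For a cut $P$, the form $[Ps,x]$ is alternating, so $P=A_q$ for some $q$. The unitary $R_P$ commutes with all $W(v)^{\otimes2}$, hence with all $\Pi_x$. Thus $R_PD_q$ is an involution that commutes with all $\Pi_x$ and has matrix $1$. It must be $\pm W(w)^{\otimes2}$ for some $w$. After adding an affine function to $q$, we have $R_P=D_q$.

Since $\Delta(D_q)^2=4\Pr(q(x)=1)$, the polynomial of an independent cut vanishes on every Bell sample. Take $O((n^2+\log(1/\gamma))/\tau^2)$ samples, and let $\mathcal A$ consist of the $A_q$ for which $q$ vanishes on all of them. There are $2^{O(n^2)}$ polynomials. By a union bound, with probability at least $1-\gamma$ none with $\Delta(D_q)>\tau$ survives.

**The case of odd $p$.** We use two published results.

(a) *The Weil representation* [8]. For odd $p$, the symplectic group has a unitary representation $\mu$ in which $\mu(g)$ is Clifford with matrix $g$ and permutes the symmetrically normalized Pauli operators without phases. An invertible linear map $x\mapsto hx$ of the basis labels is represented by the corresponding permutation, multiplied by the Legendre symbol of $\det h$. The two block unitriangular subgroups are represented by the diagonal gates $\zeta^{q(x)}$, with $q$ a quadratic form, and by their Fourier conjugates.

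Gaussian elimination writes any symplectic matrix as a product of polynomially many such unitriangular matrices. So $\mu(g)$ has an efficiently computable circuit with the correct phase, and it can be applied in controlled form.

(b) *Zero-sum subsequences* [16]. For fixed $p$, there are a polynomial $\ell$ and a deterministic polynomial-time algorithm which, given $\ell(r)$ vectors in $\mathbb F^r$, finds a nonempty subsequence with sum zero.

*The group.* Let $G$ be the group of symplectic matrices on $V\otimes\mathbb F^p$ that are polynomials in $\nu$ with constant term $1$. It acts on $p$ copies through $\mu$, by admissible unitaries, and we omit $\mu$ from the notation. Every $g\in G$ satisfies $g^p=1$.

The element $1+P\nu$ acts as $R_P$. For a cut along qudits this follows from (a), since a permutation of odd order has determinant $1$. The general case follows by conjugating with $\mu(h\otimes1)$ for a symplectic map $h$ of $V$, which is a multiple of $\mu(h)^{\otimes p}$. So the group $H:=\{g\in G:g\Psi=\Psi\}$ contains $1+P\nu$ for every independent cut $P$.

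Let $G_k:=\{g\in G:g\equiv1\bmod\nu^k\}$. Then $G_1=G$ and $G_p=\{1\}$, and $G_k/G_{k+1}$ is central in $G/G_{k+1}$. The coefficient of $\nu^k$ identifies $G_k/G_{k+1}$ with the vector space
$$\{B:\ B^*=(-1)^{k+1}B\},$$
whose dimension is at most $4n^2$. Indeed, the condition is necessary because $\nu^*\equiv-\nu\bmod\nu^2$. Conversely, given such a $B$, the matrix $Y=\frac12B\big(\frac{\sigma-\sigma^{-1}}2\big)^k$ satisfies $Y^*=-Y$. Then $(1+Y)(1-Y)^{-1}$ lies in $G_k$ and has coefficient $B$. This also provides explicit representatives of a basis of each quotient.

*The procedure.* A *sample of level $k$* is a register consisting of a known number of $p$-tuples of systems, on which $G$ acts diagonally, in a random pure state fixed by $H$ and by $G_{k+1}$.

On such a register, phase estimation for the basis representatives measures a character $\xi$ of $G_k/G_{k+1}$. On the $G_{k+1}$-fixed subspace, this measurement commutes with $G$. So the state remains fixed by $H$.

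We obtain a sample of level $p-1$ by taking $\Psi^{\otimes b}$, where $b$ is binomial with parameters $b_0$ and $1/2$. For $k\ge2$, we obtain a sample of level $k-1$ as follows. Let $r$ be the dimension of $G_k/G_{k+1}$. Measure $\xi$ on $\ell(r)$ independent samples of level $k$. Use (b) to select a nonempty set $I$ of them whose characters have trivial product, and join these registers. The joint state is fixed by $G_k$ and by $H$, as required.

Finally, measuring a sample of level $1$ gives a character of $G/G_2$ that is trivial on $H$. Repeat this $O(n^2+\log(1/\gamma))$ times. Let $\mathcal A$ be the common kernel of the observed characters, where $G/G_2$ is identified with the space of leading terms. Then $\mathcal A$ contains all independent cuts.

*The analysis.* Call a class in $G/G_2$ *far* if all its elements have $\Delta>\tau$. Fix a far class, and let $\mathcal Y\subset G$ be the union of its nonzero multiples. This set is closed under multiplication by $G_2$ and under $y\mapsto y^j$ for $0<j<p$. Every $y\in\mathcal Y$ has such a power in the far class, so $\Delta(y)>\tau/p$.

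For a sample $\Phi$ of level $k$, put
$$\beta_k:=\max_{y\in\mathcal Y}\big|E\langle\Phi|y\Phi\rangle\big| .$$
For $z=\langle\Psi|y\Psi\rangle$ we have $|(1+z)/2|^2\le1-\Delta(y)^2/4$. At the top level the expectation equals $((1+z)/2)^{b_0}$, so
$$\beta_{p-1}\le\exp\big(-b_0\tau^2/(8p^2)\big).$$

Now let $k\ge2$ and $y\in\mathcal Y$. On a sample of level $k$, the character $\xi$ and the eigenvalue $\zeta^f$ of $y$ can be measured jointly. This defines a law of $(\xi,f)$ on $\mathbb F^r\times\mathbb F$. Its Fourier coefficients with nonzero frequency in $f$ are expectations of elements $g\,y^j$ with $g\in G_k$ and $0<j<p$. These elements lie in $\mathcal Y$, so the coefficients have modulus at most $\beta_k$.

By Fourier inversion, this law is within $\ell^1$-distance $p^{r+1}\beta_k$ of the law in which $f$ is uniform and independent of $\xi$. Under the latter law, $\sum_{i\in I}f_i$ is uniform, because $I$ is nonempty and depends only on the characters. The expectation of $y$ in the joined register is $E\,\zeta^{\sum_{i\in I}f_i}$. Hence
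$$\beta_{k-1}\le\ell(r)\,p^{r+1}\beta_k .$$

There are $p-2$ such steps, and $r\le4n^2$ in each. So some $b_0=O(n^2/\tau^2)$ ensures $\beta_1\le1/2$. Each final character is then nontrivial on the fixed far class with probability at least $1/4$. By a union bound over the at most $p^{4n^2}$ classes, with probability at least $1-\gamma$ the space $\mathcal A$ contains no far class. This is the required property.

Each of the boundedly many levels multiplies the number of copies by a polynomial in $n$, so the running time is as claimed. □
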